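\documentclass[final]{siamltex}

\usepackage[left=3cm, right=3cm, top=3cm, bottom=3cm]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{cite}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{corr}[thm]{Corollary}
\newtheorem{asmp}[thm]{Assumption}

\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\order}{\mathcal{O}}
\newcommand{\prox}{\mathrm{prox}}

\title{When Is the Proximal Incremental Aggregated Gradient Method a Descent Method?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We ask whether the objective value decreases along the proximal incremental aggregated gradient (PIAG) method and, if it does not, for how long it can increase. Let $K\geq1$ be the delay bound, $L$ the smoothness constant and $Q$ the condition number. Without a regularizer, we show that descent is guaranteed at every iteration, in every dimension and for every delay pattern, if and only if the step size is at most $K^K/(L(K+1)^{K+1})$. With a regularizer, no step size guarantees descent. At the usual step sizes, however, each objective value improves on one of the previous $\order(K\log\log Q)$ values, by enough to give the known linear rate. This order is exact: with two convex quadratic components, the objective can increase at $\Omega(K\log\log Q)$ consecutive iterations. If only the sum of the components is required to be convex, the exact order becomes $K\log Q$.
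\end{abstract}

\section{Introduction}
We are concerned with the problem
\begin{equation}\label{eq:goal}
  \min_{x\in\Real^n} F(x) \triangleq f(x)+r(x), \qquad f(x)=\frac1m\sum_{i=1}^m f_i(x),
\end{equation}
in which the components $f_i$ are smooth and convex, their average is strongly convex, and the regularizer $r$ is convex but may be non-smooth. The PIAG algorithm with step size $\eta>0$ generates the iterates
\begin{equation}\label{eq:update}
  x_{k+1}=\prox_r^\eta(x_k-\eta g_k), \qquad g_k\triangleq\frac1m\sum_{i=1}^m\nabla f_i(x_{\tau_{i,k}}).
\end{equation}
Here $\prox_r^\eta(y)$ is the minimizer of $\frac12\norm{x-y}^2+\eta r(x)$, and the sampling times $\tau_{i,k}$ lag behind $k$ by at most $K$. We write $F_k\triangleq F(x_k)-\min F$, and $Q=L/\mu$ denotes the ratio of the smoothness and strong convexity constants.

The papers \cite{dc} and \cite{arda} proved linear convergence of \eqref{eq:update} with a complexity quadratic in $K$. Vanli, G\"urb\"uzbalaban and Ozdaglar \cite{vgo} made this dependence linear by showing that
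\begin{equation}\label{eq:vgo}
  F_k\leq\left(1+\frac{\eta\mu}{16}\right)^{-k}F_0
\end{equation}
for step sizes up to a value slightly below $1/(3L(K+1))$. Larger step sizes and sharper constants were later obtained in \cite{sun,fj}, and \cite{zhu} recently gave a unified analysis of deterministic and stochastic sampling for smooth problems. The analyses in \cite{vgo,sun,fj,zhu} work with a recursion or a Lyapunov function that includes recent steps or gradients. They do not determine whether $F_k$ itself decreases.

The bound \eqref{eq:vgo} has no constant in front and no burn-in period, just as if every iteration contracted the suboptimality. It is therefore natural to ask whether it remains true when the clock is started at an arbitrary iteration instead of at $0$. If it does not, we would like to know how many past objective values must be remembered. Borrowing the acceptance rule of the nonmonotone line search of Grippo, Lampariello and Lucidi \cite{gll}, we define the \emph{descent memory} of a class of problems as the least $M$ for which
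\begin{equation}\label{eq:memory}
  F_k\leq\max_{(k-M)_+\leq j<k}F_j\qquad\text{for all }k\geq1
\end{equation}
holds for every problem in the class, every initial point and every delay pattern. A descent method has memory $1$.

In this paper, we determine the descent memory of PIAG. For $r=0$, it equals $1$ exactly when
\begin{equation}\label{eq:etaK}
  \eta\leq\eta_K\triangleq\frac{K^K}{L(K+1)^{K+1}}.
\end{equation}
Since $\eta_K>1/(eL(K+1))$, this covers all step sizes of \cite{vgo}, and we show that the contraction in \eqref{eq:vgo} then takes place at every iteration. For general $r$ and the same step sizes, the memory is unbounded in $Q$, and its order is $K\log\log Q$. The second logarithm is due to the convexity of the individual components. Without it, the order is $K\log Q$. These results leave the $\order(QK\log(1/\epsilon))$ complexity of \cite{vgo} unchanged. They strengthen \eqref{eq:vgo} to a bound that can be started at any iteration, with the shortest possible memory up to a constant factor.

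Two ingredients have earlier sources. The constant in \eqref{eq:etaK} is the classical oscillation threshold of the scalar recursion $x_{k+1}=x_k-\eta Lx_{k-K}$ \cite{erbe}. This gives the necessity of \eqref{eq:etaK}, and Lemma \ref{lem:slow} below is an estimate of the kind used for equations with small delays \cite{driver}. What we add is sufficiency for nonlinear problems in any dimension, with a separate time-varying delay for each component. Next, the idea of unrolling the descent inequality over logarithmically many delay periods goes back to \cite{dc}, and the first two steps in the proof of Theorem \ref{thm:upper} are a version of it. We are not aware of an earlier doubly logarithmic upper bound, or of any earlier lower bound on the memory that grows with $Q$.

\section{Assumptions}
We work in the setting of \cite{vgo}. Convexity of the components is listed separately, since the answer depends on it.

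\begin{asmp}\label{asmp:lips}\textbf{(Lipschitz Gradients)}
For each $i$, the gradient $\nabla f_i$ is $L_i$-Lipschitz on $\Real^n$. We set $L\triangleq\frac1m\sum_{i=1}^mL_i>0$.
\end{asmp}

\begin{asmp}\label{asmp:delay}\textbf{(Bounded Delay)}
For some integer $K\geq1$, the sampling times satisfy $(k-K)_+\leq\tau_{i,k}\leq k$ for all $i$ and all $k\geq0$, where $a_+=\max\{a,0\}$.
\end{asmp}

\begin{asmp}\label{asmp:conv}\textbf{(Strong Convexity)}
The average $f$ is $\mu$-strongly convex with $\mu>0$. The regularizer $r:\Real^n\to(-\infty,\infty]$ is closed and convex, and $r(x_0)<\infty$.
\end{asmp}

\begin{asmp}\label{asmp:comp}\textbf{(Convex Components)}
Every $f_i$ is convex.
\end{asmp}

By the optimality condition of the proximal step, $x_{k+1}=x_k+\eta d_k$ with $d_k=-g_k-h_{k+1}$ for some $h_{k+1}\in\partial r(x_{k+1})$. We also define
\[
  p_{k+1}\triangleq\nabla f(x_{k+1})+h_{k+1}\in\partial F(x_{k+1}),\qquad
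  \xi_k\triangleq\nabla f(x_{k+1})-g_k=p_{k+1}+d_k .
\]
Assumption \ref{asmp:conv} implies the standard inequality
\begin{equation}\label{eq:pl}
  \norm{p}^2\geq2\mu\,(F(x)-\min F)\qquad\text{for all }p\in\partial F(x).
\end{equation}

\section{Main Results}
We first treat problems without a regularizer. We then prove the upper bound on the memory for general $r$, followed by the matching lower bounds.

\subsection{The exact threshold without a regularizer}
Let $G_k\triangleq\nabla f(x_k)$ and $c\triangleq(1+1/K)^K\in[2,e)$, so that $\eta_KL=1/(c(K+1))$. We need two lemmas, neither of which uses convexity. The first says that the gradient changes slowly relative to its own size.

\begin{lem}\label{lem:slow}
Let Assumptions \ref{asmp:lips} and \ref{asmp:delay} hold, with $r=0$ and $0<\eta\leq\eta_K$. Then, for all $k\geq0$,
\begin{align}
  \norm{g_k-G_k}&\leq(c-1)\norm{G_k},\label{eq:slow1}\\
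  \norm{G_{k+1}-G_k}&\leq L\norm{x_{k+1}-x_k}\leq\frac{\norm{G_k}}{K+1}.\label{eq:slow2}
\end{align}
\end{lem}

\begin{proof}
We use induction. If \eqref{eq:slow2} holds at all $j<k$, then $\norm{G_j}\leq(1+1/K)^{k-j}\norm{G_k}$ for these $j$. Hence
\[
  \norm{g_k-G_k}\leq L\sum_{j=(k-K)_+}^{k-1}\norm{x_{j+1}-x_j}
  \leq\frac{\norm{G_k}}{K+1}\sum_{l=1}^K\left(1+\frac1K\right)^l=(c-1)\norm{G_k}.
\]
It follows that $L\norm{x_{k+1}-x_k}=\eta L\norm{g_k}\leq\eta Lc\norm{G_k}$, which gives \eqref{eq:slow2} at $k$.
\end{proof}

For $K\geq2$ we have $c-1>1$, so \eqref{eq:slow1} allows the error to exceed the gradient. The second lemma shows that $-g_k$ is a descent direction nevertheless.

\begin{lem}\label{lem:angle}
Under the conditions of Lemma \ref{lem:slow}, $\ip{G_k}{g_k}\geq\frac19\norm{G_k}^2$ for all $k\geq0$.
\end{lem}

\begin{proof}
We may assume $k\geq1$ and $G_k\neq0$. By \eqref{eq:slow2}, $G_j\neq0$ for all $j\leq k$. Put
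\[
  t=(k-K)_+,\qquad v_j=\frac{G_j}{\norm{G_k}},\qquad\beta_j=\frac{\norm{v_j}}{K+1},\qquad
  S=\sum_{j=t}^{k-1}\beta_j,\qquad\rho=\norm{v_t}.
\]
Let $\Gamma:[0,S]\to\Real^n$ be the polygonal path through $v_k,v_{k-1},\dots,v_t$ that spends time $\beta_j$, at constant speed, going from $v_{j+1}$ to $v_j$. By \eqref{eq:slow2}, $\Gamma$ is $1$-Lipschitz. In particular, $s$ time units before it reaches $v_j$, its norm is at least $\norm{v_j}-s$. Therefore
\begin{equation}\label{eq:qh}
  \int_0^S\frac{ds}{\norm{\Gamma(s)}}\leq\sum_{j=t}^{k-1}\int_0^{\beta_j}\frac{ds}{\norm{v_j}-s}
  \leq K\log\left(1+\frac1K\right)\leq1 .
\end{equation}
We use \eqref{eq:qh} twice. First, $\Gamma/\norm{\Gamma}$ moves on the unit sphere with speed at most $1/\norm{\Gamma}$. The angle between $v_k$ and $v_t$ is thus at most $1$, and $\ip{v_k}{v_t}\geq\rho\cos1$. Second, $\norm{\Gamma(s)}\leq\min\{1+s,\ \rho+S-s\}$, and the two bounds meet at $s=(\rho+S-1)/2\in[0,S]$. The integral in \eqref{eq:qh} is thus at least $\log\frac{(1+\rho+S)^2}{4\rho}$, which yields $S\leq2\sqrt{e\rho}-1-\rho$.

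Since $t\leq\tau_{i,k}\leq k$, inequality \eqref{eq:slow2} also gives
\[
  \norm{2g_k-G_k-G_t}\leq\frac1m\sum_{i=1}^mL_i\left(\norm{x_{\tau_{i,k}}-x_k}+\norm{x_{\tau_{i,k}}-x_t}\right)\leq S\norm{G_k}.
\]
Combining these estimates and minimizing over $\rho$, we obtain
\[
  \frac{2\ip{G_k}{g_k}}{\norm{G_k}^2}\geq1+\rho\cos1-S\geq2+(1+\cos1)\rho-2\sqrt{e\rho}\geq2-\frac{e}{1+\cos1}.
\]
The last number is $0.235\ldots>2/9$.
\end{proof}

We can now identify the step sizes for which the unregularized method is a descent method.

\begin{thm}\label{thm:smooth}
Let Assumptions \ref{asmp:lips} and \ref{asmp:delay} hold, with $r=0$. If $0<\eta\leq\eta_K$, then
\begin{equation}\label{eq:descent}
  f(x_{k+1})\leq f(x_k)-\frac{\eta}{32}\norm{\nabla f(x_k)}^2\qquad\text{for all }k\geq0.
\end{equation}
If Assumption \ref{asmp:conv} holds as well, then $F_{k+1}\leq(1-\eta\mu/16)F_k$. Conversely, if $\eta>\eta_K$, then for $m=n=1$ and $f(x)=Lx^2/2$ there is a run with $F_{k+1}>F_k$ for some $k$.
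\end{thm}

\begin{proof}
Squaring \eqref{eq:slow1} gives $\norm{g_k}^2\leq c(c-2)\norm{G_k}^2+2\ip{G_k}{g_k}$. By the smoothness of $f$ and Lemma \ref{lem:angle},
\[
  \frac{f(x_k)-f(x_{k+1})}{\eta}\geq\ip{G_k}{g_k}-\frac{\eta L}{2}\norm{g_k}^2
  \geq\left(\frac{1-\eta L}{9}-\frac{c-2}{2(K+1)}\right)\norm{G_k}^2 .
\]
For $K=1$ we have $c=2$ and $\eta L\leq1/4$, so the coefficient is at least $1/12$. For $K\geq2$ we have $\eta L\leq1/6$, and the binomial theorem gives $c-2\leq(e-2)(1-1/K)$. As $\frac{K-1}{K(K+1)}\leq\frac16$ for positive integers $K$, the coefficient is at least $\frac5{54}-\frac{e-2}{12}>\frac1{32}$. This proves \eqref{eq:descent}, and the contraction follows from \eqref{eq:pl}.

For the converse, we recall the classical oscillation argument. Take $x_0=1$ and $\tau_{1,k}=(k-K)_+$, and suppose that all $x_k$ are positive. Then they decrease, and $\beta=\limsup_k x_{k+1}/x_k$ lies in $[0,1]$. For $k\geq K$, we have $\eta L=(1-x_{k+1}/x_k)\,x_k/x_{k-K}$. Along a subsequence on which $x_{k+1}/x_k\to\beta$, this gives $\eta L\leq(1-\beta)\beta^K\leq\eta_KL$, a contradiction. So there is a first $k$ with $x_k\leq0$, and then $x_{k+1}=x_k-\eta Lx_{(k-K)_+}<x_k\leq0$.
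\end{proof}

\subsection{A doubly logarithmic memory suffices}
A regularizer can stop the iterates abruptly, which Lemma \ref{lem:slow} rules out when $r=0$. For example, let $f(x)=Lx^2/2$, $r(x)=x_+/\eta$, $\eta L<1$ and $x_0=1$. Then $x_1=0$ is optimal, but reusing the gradient at $x_0$ gives $x_2=-\eta L$. Hence no bound of the form $F_{k+1}\leq CF_k$ is available, however small the step size.

The next two lemmas limit how long such an increase can last. The first shows that an increase must be paid for by the error $\xi_k$.

\begin{lem}\label{lem:basic}
Let Assumptions \ref{asmp:lips}--\ref{asmp:conv} hold and let $0<\eta\leq\frac1{2L(K+1)}$. Then, for all $k\geq0$,
\begin{align}
  F_k-F_{k+1}&\geq\frac\eta2\left(\norm{d_k}^2+\norm{p_{k+1}}^2-\norm{\xi_k}^2\right),\label{eq:basic1}\\
  \norm{\xi_k}^2&\leq\frac1{4(K+1)}\sum_{j=(k-K)_+}^k\norm{d_j}^2.\label{eq:basic2}
\end{align}
\end{lem}

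\begin{proof}
Convexity of $F$ gives $F_k-F_{k+1}\geq-\eta\ip{p_{k+1}}{d_k}$. This is \eqref{eq:basic1}, because $\xi_k=p_{k+1}+d_k$. The Lipschitz bounds give $\norm{\xi_k}\leq\eta L\sum_{j=(k-K)_+}^k\norm{d_j}$, and \eqref{eq:basic2} follows from the Cauchy--Schwarz inequality.
\end{proof}

The second lemma improves on \eqref{eq:basic2} when $f$ is nearly affine along the recent iterates. It is the only place where the upper bound uses Assumption \ref{asmp:comp}. We write $D(x,y)\triangleq f(x)-f(y)-\ip{\nabla f(y)}{x-y}$, and $D_i$ for the same expression with $f_i$ in place of $f$.

\begin{lem}\label{lem:interp}
Let Assumptions \ref{asmp:lips}--\ref{asmp:comp} hold. Suppose that $y\in\Real^n$ satisfies $D(x_j,y)\leq\bar D$ for $(k-K)_+\leq j\leq k+1$, and let $\Lambda=\sum_{j=(k-K)_+}^k\norm{x_{j+1}-x_j}$. Then, for every integer $N\geq1$,
\[
  \norm{\xi_k}\leq\frac{L\Lambda}{N}+\left(1+\sqrt N\right)\sqrt{2L\bar D}.
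\]
\end{lem}

\begin{proof}
Divide the iterates $x_{(k-K)_+},\dots,x_k$ according to arc length into at most $N$ groups of diameter at most $\Lambda/N$, and choose one iterate from each group. Let $z_i$ be the iterate chosen from the group of $x_{\tau_{i,k}}$. Every $D_i$ is nonnegative and the $z_i$ take at most $N$ values, so $\frac1m\sum_iD_i(z_i,y)\leq N\bar D$. A convex $L_i$-smooth function satisfies $\norm{\nabla f_i(x)-\nabla f_i(y)}^2\leq2L_iD_i(x,y)$ \cite[Theorem 2.1.5]{nesterov}. By the Cauchy--Schwarz inequality,
\[
  \norm{g_k-\nabla f(y)}\leq\frac{L\Lambda}{N}+\frac1m\sum_{i=1}^m\sqrt{2L_iD_i(z_i,y)}\leq\frac{L\Lambda}N+\sqrt{2LN\bar D}.
\]
The same property of $f$ gives $\norm{\nabla f(x_{k+1})-\nabla f(y)}\leq\sqrt{2L\bar D}$. Adding the two bounds proves the claim.
\end{proof}

We now come to the main theorem. The proof looks backward from an iteration at which descent fails. The earlier steps must grow doubly exponentially as we go back, while strong convexity bounds their relative size by a power of $Q$.

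\begin{thm}\label{thm:upper}
Let Assumptions \ref{asmp:lips}--\ref{asmp:comp} hold, let $0<\eta\leq\frac1{2L(K+1)}$, and set
\[
  B=18+\left\lceil\log_{3/2}\log_2(2Q)\right\rceil,\qquad M=(K+1)B .
\]
Then, for every $u\geq1$, there is an index $j$ with $(u-M)_+\leq j<u$ such that
\begin{equation}\label{eq:upper}
  F_u\leq F_j-\frac\eta4(u-j)\norm{p_u}^2 .
\end{equation}
Furthermore, for all $k\geq t\geq0$,
\begin{equation}\label{eq:restart}
  F_k\leq e^{-\eta\mu(k-t)/6}\max_{(t-M)_+\leq j\leq t}F_j .
\end{equation}
\end{thm}

\begin{proof}
Write $H=K+1$ and $\sigma=\norm{p_u}$. If $\sigma=0$, then $F_u=0$ and \eqref{eq:upper} is trivial. Let $\sigma>0$ and suppose that \eqref{eq:upper} fails for every admissible $j$, so that
\begin{equation}\label{eq:contra}
  F_j-F_u\leq\frac\eta4(u-j)\sigma^2\qquad\text{for }(u-M)_+\leq j\leq u.
\end{equation}
For $b\geq1$, define
\[
  T_b=\frac1{H\sigma^2}\sum_{k=(u-bH)_+}^{u-1}\norm{d_k}^2,\qquad
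  E_b=\frac1{H\sigma^2}\sum_{k=(u-bH)_+}^{u-1}\norm{\xi_k}^2 .
\]

\emph{Step 1: exponential growth.}
Summing \eqref{eq:basic1} and using \eqref{eq:contra} gives $T_b\leq E_b+b/2$ for $b\leq B$. Summing \eqref{eq:basic2} gives $E_b\leq T_{b+1}/4$. Thus $T_{b+1}\geq4T_b-2b$ for $b\leq B$. The same inequalities, applied to the single iteration $k=u-1$, give $\sigma^2/2\leq\norm{\xi_{u-1}}^2\leq\sigma^2T_1/4$, so $T_1\geq2$. By induction,
\begin{equation}\label{eq:geo}
  T_b\geq2\cdot3^{b-1}\geq2b,\qquad T_{b+1}\geq3T_b,\qquad T_b\leq\tfrac43E_b\qquad(1\leq b\leq B).
\end{equation}
In particular $T_{B+1}>T_B$, which forces $u>M$. All indices used below are therefore nonnegative.

\emph{Step 2: a polynomial ceiling.}
Let $1\leq b\leq B-1$ and $u-(b+1)H\leq j\leq u$. Since $h_u\in\partial r(x_u)$, we have $D(x_j,x_u)\leq F_j-F_u-\ip{p_u}{x_j-x_u}$. Put $a_j=L\norm{x_j-x_u}/\sigma$. Strong convexity, \eqref{eq:contra} and $\eta LH\leq1/2$ yield
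\begin{equation}\label{eq:breg}
  \frac{a_j^2}{2Q}\leq\frac{L\,D(x_j,x_u)}{\sigma^2}\leq a_j+\frac{b+1}8 .
\end{equation}
Hence $a_j\leq2Q+(b+1)/8$. For $u-bH\leq k<u$, the Lipschitz bounds then give $\norm{\xi_k}\leq2\sigma\max_ja_j\leq5bQ\sigma$. It follows that $T_b\leq\frac43E_b\leq34b^3Q^2$. For $b\geq17$ we have $b^3\leq3^{(b-1)/2}\leq\sqrt{T_b}$. Taking $b=B-1\geq17$, we conclude that
\begin{equation}\label{eq:cap}
  T_{B-1}\leq34^2Q^4\leq3^{12}Q^4 .
\end{equation}

\emph{Step 3: doubly exponential growth.}
Let $1\leq b\leq B-1$ and $s=\sqrt{T_{b+1}}$. By \eqref{eq:geo}, $s\geq b+1$. For $u-(b+1)H\leq j\leq u$, applying the Cauchy--Schwarz inequality to each block of $H$ steps gives
\[
  a_j\leq\frac12\sum_{l=1}^{b+1}\sqrt{T_l}\leq\frac{s}{2(1-3^{-1/2})}\leq1.2\,s .
\]
By \eqref{eq:breg}, $L\,D(x_j,x_u)\leq2\sigma^2s$. For $u-bH\leq k<u-(b-1)H$, we can therefore apply Lemma \ref{lem:interp} with $y=x_u$, $L\bar D=2\sigma^2s$ and $L\Lambda\leq\sigma s/2$. The choice $N=\lceil s^{1/3}\rceil\leq2s^{1/3}$ gives
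\[
  \frac{\norm{\xi_k}}\sigma\leq\frac s{2N}+2\left(1+\sqrt N\right)\sqrt s\leq\left(\frac52+2\sqrt2\right)s^{2/3},
\]
and so $\norm{\xi_k}^2\leq29\sigma^2T_{b+1}^{2/3}$. Summing over the blocks and using \eqref{eq:geo} with $3^{2/3}>2$, we get
\[
  T_b\leq\frac43E_b\leq\frac43\cdot29\sum_{l=1}^bT_{l+1}^{2/3}\leq81\,T_{b+1}^{2/3}.
\]
In terms of $U_b=T_b/3^{12}$, this reads $U_{b+1}\geq U_b^{3/2}$. Since $U_{13}\geq2$ by \eqref{eq:geo},
\[
  \log_2U_{B-1}\geq(3/2)^{B-14}\geq(3/2)^4\log_2(2Q)>4\log_2Q .
\]
This contradicts \eqref{eq:cap} and proves \eqref{eq:upper}.

We turn to \eqref{eq:restart}. By \eqref{eq:pl} and \eqref{eq:upper}, $(1+z)F_u\leq F_j$ with $z=\eta\mu(u-j)/2$. As $B\leq19Q$, we have $z\leq B/(4Q)\leq5$, and $1+z\geq e^{z/3}$ on $[0,5]$. Hence $F_u\leq e^{-\eta\mu(u-j)/6}F_j$. Starting from $u=k>t$, we apply this inequality repeatedly until the index is at most $t$ for the first time. That index is at least $(t-M)_+$, which gives \eqref{eq:restart}.
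\end{proof}

\subsection{Matching lower bounds}
The next theorem shows that the factor $\log\log Q$ cannot be removed. In the construction, the proximal step moves one coordinate abruptly. The stale gradients pass this motion along a chain of coordinates and push each of them uphill in turn. The later increases are very small, but all of them are strict.

\begin{thm}\label{thm:lower}
For every $\theta\in(0,1]$ there is a number $Q_0$ with the following property. Let $K\geq1$, $Q=L/\mu\geq Q_0$ and $\eta=\frac\theta{L(K+1)}$. Then there is an instance satisfying Assumptions \ref{asmp:lips}--\ref{asmp:comp}, with two quadratic components, on which $F_{k+1}>F_k$ for at least $\frac K8\log_2\log_2Q$ consecutive values of $k$.
\end{thm}

\begin{proof}
Let $W=\lfloor(K+1)/2\rfloor\geq K/2$ and $\alpha=W\eta$, so that $\theta/3\leq\alpha L\leq1/2$. Set
\[
  J=\left\lceil\tfrac14\log_2\log_2Q\right\rceil,\qquad\ell_j=(\alpha\mu)^{4^{1-j}}\quad(1\leq j\leq J).
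\]
The $\ell_j$ increase with $j$, they satisfy $\ell_j=\ell_{j+1}^4$, and $\ell_J\leq2^{-\sqrt{\log_2Q}}$. We can thus choose $Q_0\geq4$, depending only on $\theta$, so that $Q\geq Q_0$ implies
\begin{equation}\label{eq:small}
  \ell_J\leq\theta/6,\qquad(J+1)\ell_J\leq1/30 .
\end{equation}

\emph{The instance.}
Let $\lambda_0=L/2$ and $\lambda_j=\ell_j/\alpha$ for $1\leq j\leq J$. All these numbers lie in $[\mu,L/2]$. For $x=(x^0,\dots,x^J)$, write $y^j=\sqrt{\lambda_j}\,x^j$ and define
\[
  q=\frac12\sum_{j=1}^J(-1)^jy^{j-1}y^j,\qquad f_1=\frac12\norm y^2-q,\qquad f_2=\frac12\norm y^2+q,\qquad r=\nu|x^0| .
\]
Since $|q|\leq\frac12\norm y^2$, both components are convex and $L$-smooth. Their average $\frac12\norm y^2$ is $\mu$-strongly convex. Let $w_0=1$, $w_j=\ell_jw_{j-1}/4$ and $z^j=y^j/w_j$. We start from the point with $z^0=-1$ and $z^j=1$ for $j\geq1$.

We call the iterations $tW\leq k<(t+1)W$ block $t$, and we write $X_t=x_{tW}$ and $X_{-1}=X_0$. Both gradients are initialized at $x_0$. We refresh $\nabla f_1$ at the start of each even block and $\nabla f_2$ at the start of each odd block. During block $t$, one gradient is evaluated at $X_t$ and the other at $X_{t-1}$, so the delays are at most $2W-1\leq K$.

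We take $\nu$ so large that $x_k^0=0$ for $1\leq k\leq(J+1)W$. This is possible because the finitely many iterates obtained by forcing $x^0_k=0$ do not depend on $\nu$, and the proximal step sets this coordinate to zero whenever its input has absolute value at most $\eta\nu$.

\emph{The iterates.}
Let $z_t$ be the $z$-coordinates of $X_t$, and let $\Delta_t=z_{t+1}-z_t$. Then $\Delta_{-1}=0$, $\Delta_0^0=1$, and $\Delta_t^0=0$ for $1\leq t\leq J$. For $j\geq1$, we have $\partial q/\partial y^j=\frac12(-1)^j(y^{j-1}-y^{j+1})$, and \eqref{eq:update} becomes
\begin{equation}\label{eq:wave}
  \Delta_t^j=(-1)^{t+j}\left(\Delta_{t-1}^{j-1}-\frac{\ell_j\ell_{j+1}}{16}\Delta_{t-1}^{j+1}\right)-\frac{\ell_j}2\left(z_t^j+z_{t-1}^j\right),
\end{equation}
where terms with index $J+1$ are omitted. We claim that
\begin{equation}\label{eq:claim}
  \left|\Delta_t^j-\mathbf 1_{\{j=t\}}\right|\leq5\ell_j,\qquad\tfrac12\leq z_{t+1}^j\leq3\qquad(0\leq t\leq J,\ \ 1\leq j\leq J).
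\end{equation}
Assume this holds for all blocks before $t$. The first term of \eqref{eq:wave} equals $\mathbf 1_{\{j=t\}}$ if $j=1$, and otherwise differs from it by at most $5\ell_{j-1}\leq\ell_j$. The second term is at most $\ell_j$ in absolute value, and the third is at most $3\ell_j$. This proves the first bound in \eqref{eq:claim}. Summing it over the blocks $0,\dots,t$ and using \eqref{eq:small} proves the second.

\emph{The objective.}
Let $1\leq t\leq J$. During block $t$ the aggregated gradient is constant, so the iterates move in $W$ equal steps along the segment from $X_t$ to $X_{t+1}$. On this segment, $F=\frac12\sum_{j\geq1}w_j^2(z^j)^2$ and $z^j\in[1/2,3]$ for $j\geq1$. The numbers $\ell_jw_j^2$ increase with $j$, since the ratio of consecutive ones is $1/(16\ell_{j+1})>1$. By \eqref{eq:claim} and \eqref{eq:small}, the derivative of $F$ along the segment satisfies
\[
  \sum_{j=1}^Jw_j^2z^j\Delta_t^j\geq\frac12w_t^2-15\sum_{j=1}^J\ell_jw_j^2\geq\left(\frac12-15J\ell_J\right)w_J^2>0 .
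\]
Hence $F_{k+1}>F_k$ for all $W\leq k<(J+1)W$, and there are $JW\geq\frac K8\log_2\log_2Q$ such values of $k$.
\end{proof}

The delays in this example are not unusual. For $K=1$ they come from the cyclic order. For any odd $K$, the same iterates arise from the cyclic order on $m=K+1$ components, by placing $Wf_1$ and $Wf_2$ half a cycle apart and setting the other components to zero.

We next show that the second logarithm is lost if the components are allowed to be non-convex.

\begin{prop}\label{prop:nonconvex}
Under Assumptions \ref{asmp:lips}--\ref{asmp:conv} alone, and for $0<\eta\leq\frac1{2L(K+1)}$, the conclusion \eqref{eq:upper} holds with $M=(K+1)(18+\lceil4\log_3Q\rceil)$. Conversely, let $K\geq1$, $Q\geq2$ and $\eta=\frac\theta{L(K+1)}$ with $\theta\in(0,1]$. Then there is an instance satisfying these assumptions on which $F_k$ increases at no fewer than $\frac K2\big(\frac{\log Q}{\log(24/\theta)}-1\big)$ consecutive iterations.
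\end{prop}

\begin{proof}
Steps 1 and 2 in the proof of Theorem \ref{thm:upper} hold for any $B\geq18$ and do not use Assumption \ref{asmp:comp}. For $B=18+\lceil4\log_3Q\rceil$, the bound $T_{B-1}\geq2\cdot3^{B-2}$ already contradicts \eqref{eq:cap}.

For the converse, define $W$, $\alpha$, the blocks and $X_t$ as in the previous proof. On $\Real^2$, let
\[
  f_1=\frac\mu2\norm x^2-\frac L8(x^0+x^1)^2,\qquad f_2=\frac\mu2\norm x^2+\frac L8(x^0+x^1)^2,\qquad r=\nu|x^0|,
\]
with $\nu$ large as before. Both components are $L$-smooth. We start from $(-1,0)$, and in block $t$ we use $\nabla f_1(X_t)$ and $\nabla f_2(X_{t-1})$. Put $\omega=\alpha L/8\in[\theta/24,1/16]$. The increments $\delta_t=X_{t+1}^1-X_t^1$ satisfy $\delta_0=0$, $\delta_1=\omega$ and
\[
  \delta_t=\omega\delta_{t-1}-\frac{\alpha\mu}2\left(X_t^1+X_{t-1}^1\right)\qquad(t\geq2).
\]
As long as $\omega^t>2\alpha\mu$, induction on $t\geq1$ gives $0<\omega^t-2\alpha\mu\leq\delta_t\leq\omega^t$ and $0\leq X_{t+1}^1\leq1$. Since $2\alpha\mu\leq1/Q$, this applies to all $1\leq t<\log Q/\log(24/\theta)$. Throughout these blocks, $F=\frac\mu2(x^1)^2$ increases strictly.
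\end{proof}

We close with a corollary that collects the answer to our question.

\begin{corr}\label{corr}
Fix $\theta\in(0,1/e]$ and let $\eta=\frac\theta{L(K+1)}$. As $Q\to\infty$, uniformly in $K\geq1$, the descent memory of the PIAG algorithm is
\[
  \begin{cases}
    1&\text{under Assumptions \ref{asmp:lips}--\ref{asmp:conv} with }r=0,\\
    \Theta(K\log\log Q)&\text{under Assumptions \ref{asmp:lips}--\ref{asmp:comp}},\\
    \Theta(K\log Q)&\text{under Assumptions \ref{asmp:lips}--\ref{asmp:conv}}.
  \end{cases}
\]
\end{corr}

\begin{proof}
The step size is at most $\eta_K$ and at most $\frac1{2L(K+1)}$, so the upper bounds follow from Theorem \ref{thm:smooth}, Theorem \ref{thm:upper} and Proposition \ref{prop:nonconvex}. After $R$ consecutive strict increases, \eqref{eq:memory} fails for every $M\leq R$. The lower bounds therefore follow from Theorem \ref{thm:lower} and Proposition \ref{prop:nonconvex}.
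\end{proof}

\end{document}
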